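# BAYESIAN INFERENCE ON THE MONOTONE REGRESSION QUANTILE FUNCTION: SIMULTANEOUS COVERAGE AND EXACT RECALIBRATION

Claude

*Autonomous unpublished manuscript*

Let $f$ be a monotone regression function. Chakraborty and Ghosal found the limiting coverage of a projection-posterior credible interval for $f^{-1}(y)$ at one level $y$ and one fixed credibility. We find the probability that these intervals cover simultaneously over a continuum of levels. It is approximated, uniformly in the credibility, by the probability that a universal stationary process stays in a strip. At a single level this gives their theorem with an error bound, for a continuously differentiable $f$ and errors with slightly more than three moments. Over an interval of levels, the model enters the approximation through only one number, which can be estimated by adding up posterior variances. Recalibrating the credibility then gives bands for $f^{-1}$ and for $f$ of width $O((\log n/n)^{1/3})$ and coverage $1-\alpha+O(n^{-c})$ for some $c>0$, under Hölder conditions of any positive order. The bands require no estimate of $f'$ or of the design density.

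*Keywords and phrases:* monotone regression, projection-posterior, credible band, simultaneous coverage, Bayes–Chernoff distribution, strong approximation, anti-concentration.

## 1. Introduction.

A monotone regression function can be estimated without smoothing, by differentiating the greatest convex minorant of a cumulative sum diagram. The local behavior of the estimator and of its inverse is governed by the minimizer of a Brownian motion with parabolic drift; see Groeneboom [11] and Groeneboom and Jongbloed [12]. Han and Kato [14] obtained Berry–Esseen bounds for this approximation. The limit involves the unknown derivative, which Banerjee and Wellner [1] avoided by inverting likelihood ratio tests.

A Bayesian alternative is to project draws from an unrestricted posterior on the monotone functions, as in Lin and Dunson [15]. Chakraborty and Ghosal proved that the resulting equal-tailed $(1-\gamma)$-credible interval, for a function value [5] or for a regression quantile [6], has limiting coverage

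$$P(\gamma/2\le Z_B\le 1-\gamma/2),\qquad Z_B=P\big(\arg\min_s\{W_1(s)+W_2(s)+s^2\}\le0\mid W_1\big).\tag{1.1}$$

Here $W_1,W_2$ are independent two-sided standard Brownian motions. Wang and Ghosal [18] treated several predictors, and Groeneboom and Jongbloed [13] related the method to the percentile bootstrap. These coverage results concern one point and a fixed $\gamma$.

Less is known about simultaneous inference. The bands of Dümbgen [9], Yang and Barber [19] and Dimitriadis et al. [8] have guaranteed coverage, but are conservative at strictly increasing functions. The closest result on exact coverage is due to Durot et al. [10]. They obtained Gumbel limits for the uniform errors of the isotonic estimator and its inverse, assuming a Hölder continuous derivative and, in regression, four moments. Their normalization contains the whole function $f'$. They point out that a band would therefore need a derivative estimator or a smoothed bootstrap, and they defer its construction.

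In this paper we work in the model

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

and extend the coverage theorem of [6] (their Theorem 3.2) from one level to a continuum of levels. The variable $Z_B$ is replaced by a stationary process, and the approximation has an error bound that is uniform in $\gamma$. This uniformity is essential, since we show that simultaneous coverage requires $\gamma$ to decrease like a power of $n$. We then choose $\gamma$ from the posterior itself and obtain any prescribed simultaneous coverage, with an error polynomially small in $n$. To our knowledge, this is the first asymptotically exact band based on isotonization that needs neither a derivative estimator nor a smoothed bootstrap.

Several ideas are borrowed. Adjusting a common pointwise level to obtain a band is a standard device, surveyed by Buja and Rolke [4]. Our time scale, and the use of strong approximation, localization and blocking, follow [10]. Replacing an extreme value limit by an anti-concentration bound follows Chernozhukov et al. [7]. The new difficulty is that coverage is decided by polynomially small posterior tail probabilities at the most unfavorable locations, so these have to be controlled in relative terms. We show that a small uniform perturbation of the Brownian path changes them less than a small linear tilt does. The effect of a tilt is then bounded by the Cameron–Martin formula.

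Section 2 describes the setting. Section 3 states the simultaneous coverage theorem and Section 4 gives the recalibrated band. All proofs are in Section 5.

## 2. Assumptions, prior and projection-posterior.

*Regression function and design.* The true function $f_0$ is nondecreasing on $[0,1]$. On a compact interval $\mathcal U\subset(0,1)$ it has a continuous positive derivative. The $X_i$ are i.i.d. with a density $g$ that is bounded, bounded away from zero, and continuous on $\mathcal U$. Let $\omega$ be the sum of the moduli of continuity of $f_0'$ and $g$ on $\mathcal U$. We fix a compact interval $\mathcal X$ in the interior of $\mathcal U$, and write $\mu_0(y)=f_0^{-1}(y)$ for $y\in f_0(\mathcal X)$.

*Error distribution.* Under the true law $P_0$, the errors are i.i.d. and independent of the design. They have mean zero, variance $\sigma_0^2>0$ and $E|\varepsilon_1|^p<\infty$ for some $p\in(3,4]$. The data are denoted by $D_n$.

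*Prior and posterior.* We use the prior of [6]. Let $n^{1/3}\ll J\ll n^{2/3}$, $I_j=((j-1)/J,j/J]$ and $f=\sum_j\theta_j1_{I_j}$. The $\theta_j$ are a priori independent $N(\zeta_j,\sigma^2\lambda_j^2)$, with $|\zeta_j|$, $\lambda_j$ and $1/\lambda_j$ uniformly bounded. Let $N_j$ and $\bar Y_j$ be the number and the mean of the responses in $I_j$. With a Gaussian working likelihood, the plug-in posterior makes the $\theta_j$ independent with

$$\theta_j\sim N\Big(\frac{N_j\bar Y_j+\zeta_j\lambda_j^{-2}}{N_j+\lambda_j^{-2}},\ \frac{\hat\sigma_n^2}{N_j+\lambda_j^{-2}}\Big).\tag{2.1}$$

The marginal maximum likelihood estimator $\hat\sigma_n^2$ is given by

$$n\hat\sigma_n^2=\sum_j\sum_{i:X_i\in I_j}(Y_i-\bar Y_j)^2+\sum_j\frac{N_j(\bar Y_j-\zeta_j)^2}{1+N_j\lambda_j^2}.\tag{2.2}$$

*Projection.* Let $f^*=\sum_j\theta_j^*1_{I_j}$, where $\theta^*$ minimizes $\sum_jw_j(\theta_j-\theta_j^*)^2$ over nondecreasing vectors. We allow either $w_j=N_j$ or the equal weights $w_j=n/J$. Empty bins have exponentially small probability and may be handled arbitrarily.

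*Regression quantile.* Put $\mu(y)=\inf\{x:f^*(x)\ge y\}$, with $\inf\emptyset=1$. Define

$$Q_{n,\gamma}(y)=\inf\{x:\Pi(\mu(y)\le x\mid D_n)\ge1-\gamma\},\qquad I_{n,\gamma}(y)=[Q_{n,1-\gamma/2}(y),\,Q_{n,\gamma/2}(y)].$$

The analogous equal-tailed interval based on $f^*(x)$ is denoted by $I^f_{n,\gamma}(x)$.

*Notation.* Let

$$\rho_n=n^{-(p-3)/20}+n^{1/3}/J+J/n^{2/3}+\omega(n^{-1/4}),$$

so that $\rho_n\to0$. Positive constants $c,C$ may change from line to line. Some results use the following condition, under which $\rho_n\le Cn^{-c}$.

**(H)** For some $\kappa>0$, the functions $f_0'$ and $g$ are $\kappa$-Hölder on $\mathcal U$, and $n^{1/3+\kappa}\le J\le n^{2/3-\kappa}$.

Probability spaces are taken to be complete, so that the events involving a continuum of levels are measurable.

## 3. Credible band for $\mu$ and its coverage.

Let $W=W_1+W_2$ and

$$H_t^z(s)=W(t+s)-W(t)+s^2+zs.$$

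By integrating out $W_2$, define the *Bayes–Chernoff process*

$$Z_B(t)=P\Big(\inf_{s\le0}H_t^0(s)\le\inf_{s\ge0}H_t^0(s)\ \Big|\ W_1\Big),\qquad t\in\mathbb R.\tag{3.1}$$

It is stationary, involves no parameters, and has $Z_B(0)=Z_B$. Define the time change $\tau_n$ by $\tau_n(0)=0$ and

$$\tau_n'(x)=\Big(\frac{n\,g(x)f_0'(x)^2}{4\sigma_0^2}\Big)^{1/3},\qquad x\in\mathcal U,$$

with $\tau_n'$ extended continuously to $[0,1]$ by constants.

**Theorem 3.1.** *For every $K>0$ there are $c,C>0$ with the following property. Let $S\subset f_0(\mathcal X)$ be a compact set, possibly depending on $n$, such that $\mathcal T=\tau_n(\mu_0(S))$ can be covered by $\rho_n^{-K}$ intervals of unit length. Then*

$$\sup_{0<\gamma<1}\Big|P_0\big(\mu_0(y)\in I_{n,\gamma}(y)\ \ \forall y\in S\big)-P\big(\gamma/2\le Z_B(t)\le1-\gamma/2\ \ \forall t\in\mathcal T\big)\Big|\le C\rho_n^c.$$

*The same bound holds for the event that $f_0(x)\in I^f_{n,\gamma}(x)$ for all $x\in\mu_0(S)$.*

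The covering condition holds for any fixed finite set. Under (H) it holds for every $S$ once $K$ is large. For $T\ge0$, write

$$A_T(\gamma)=P\big(\gamma/2\le Z_B(t)\le1-\gamma/2\ \ \forall t\in[0,T]\big).$$

**Corollary 3.2.**

(a) *For $m$ fixed distinct levels in $f_0(\mathcal X)$, the joint coverage is $A_0(\gamma)^m+O(\rho_n^c)$, uniformly in $\gamma$.*

(b) *Under (H), the simultaneous coverage over $[y_1,y_2]\subset f_0(\mathcal X)$ is $A_{T_n}(\gamma)+O(n^{-c})$, uniformly in $\gamma$, where*

$$T_n=\int_{\mu_0(y_1)}^{\mu_0(y_2)}\Big(\frac{n\,g(x)f_0'(x)^2}{4\sigma_0^2}\Big)^{1/3}dx.$$

The case $m=1$ of (a) gives the limit (1.1) of [6], over the same range of $J$. It adds an error bound, and it removes the assumptions that the errors are sub-Gaussian and that $f_0'$ is Hölder of order greater than $1/2$.

The next result describes the function $A_T$. For $0<\alpha<1$, put

$$\gamma_\alpha(T)=\sup\{\gamma:A_T(\gamma)\ge1-\alpha\}.$$

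**Proposition 3.3.**

(a) *The function $A_T$ is continuous on $[0,1]$, with $A_T(0)=1$ and $A_T(1)=0$. Hence $A_T(\gamma_\alpha(T))=1-\alpha$.*

(b) *For $T,h>0$ and all $\gamma$, we have $0\le A_T(\gamma)-A_{T+h}(\gamma)\le h/T$.*

(c) *As $T\to\infty$, $A_T(T^{-3/4})\to0$, and $A_T(T^{-1-\nu})\to1$ for every $\nu>0$.*

Consider a fixed nondegenerate interval of levels under (H). The simultaneous coverage then tends to zero if $\gamma\gg n^{-1/4}$, and to one if $\gamma\le n^{-1/3-\nu}$.

## 4. Data-driven recalibration and exact coverage.

Fix $y_1<y_2$ in $f_0(\mathcal X)$. By Corollary 3.2, the right credibility is $1-\gamma_\alpha(T_n)$, so it remains to estimate the single number $T_n$.

Let $V$ be the left derivative at zero of the greatest convex minorant of $W_1(s)+W_2(s)+s^2$. Define the universal constant

$$v_0=E\,\mathrm{Var}(V\mid W_1)\in(0,\infty).$$

With the posterior medians $\hat x_l=Q_{n,1/2}(y_l)$, $l=1,2$, set

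$$\hat T_n=\frac1{v_0\hat\sigma_n^2}\sum_{i:\ \hat x_1<X_i\le\hat x_2}\mathrm{Var}\big(f^*(X_i)\mid D_n\big),\qquad\hat\gamma_n=\gamma_\alpha(\hat T_n).$$

Apart from the factor $v_0$, this is the analog for the projection-posterior of the effective number of parameters of Spiegelhalter et al. [17].

**Theorem 4.1.** *Assume (H). There are $c,C>0$ such that*

$$\Big|P_0\big(\mu_0(y)\in I_{n,\hat\gamma_n}(y)\ \ \forall y\in[y_1,y_2]\big)-(1-\alpha)\Big|\le Cn^{-c}.$$

*Moreover, with probability at least $1-Cn^{-c}$,*

$$|\hat T_n/T_n-1|\le n^{-c}\qquad\text{and}\qquad\sup_{y_1\le y\le y_2}\mathrm{length}\big(I_{n,\hat\gamma_n}(y)\big)\le C(\log n/n)^{1/3}.$$

*The same conclusions hold for the band $I^f_{n,\hat\gamma_n}(x)$ for $f_0$ on a given nondegenerate interval $[x_1,x_2]\subset\mathcal X$, with $\hat x_l=x_l$ and $y_l=f_0(x_l)$.*

The width has the order of the uniform error of the isotonic estimator, which was determined in [10]. The constant $v_0$ and the function $\gamma_\alpha$ do not depend on the model. Like the table in [5], they can be computed once by simulation, although we have not tabulated them. The exponent $c$ given by our proof is small, and we make no claim about its optimal value.

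## 5. Proofs.

We first study the Brownian model. Let $\rho>0$ be sufficiently small, and put

$$L=\log(1/\rho),\qquad\delta=\rho^{1/3}.$$

Let $\mathcal T$ be a compact set covered by $\rho^{-K}$ unit intervals. Constants may depend on $K$, but not on $\rho$ or $\mathcal T$. An event is called *negligible* if its probability is $O(\rho^b)$ for every $b$.

We write $P'$, $E'$ and $\mathrm{Var}'$ for integration over $W_2$ with everything else held fixed. If $\mathcal N$ is negligible and $b$ is fixed, then $P'(\mathcal N)\le\rho^b$ outside a negligible event, by Markov's inequality.

We use two elementary bounds for a Brownian motion $B$. For fixed $b>0$ and all $r\ge1$,

$$P\big(|B(t+s)-B(t)|>b(r^2+s^2)\text{ for some }t\in\mathcal T,\ s\in\mathbb R\big)\le C\rho^{-K}e^{-cr^3}.\tag{5.1}$$

To see this, apply the reflection principle for each covering interval and each range $|s|\le2^kr$, $k\ge0$, and sum the resulting bounds $Ce^{-c8^kr^3}$. Similarly, for fixed $a,C_1>0$, outside a negligible event,

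$$|B(t)-B(t')|\le\rho^{a/2}L\quad\text{whenever }|t-t'|\le C_1\rho^a\text{ and }\mathrm{dist}(t,\mathcal T)\le2L.\tag{5.2}$$

We also use the Gaussian isoperimetric inequality (Borell [2]). If a functional $F$ of a Gaussian element is $b$-Lipschitz for the Cameron–Martin norm, then

$$P(F>x-h)\ge\Phi\big(\Phi^{-1}(P(F>x))+h/b\big),\qquad h\ge0.\tag{5.3}$$

Equivalently, $F$ is distributed as a nondecreasing $b$-Lipschitz function of a standard normal variable.

Define

$$M_t^-(z)=-\min_{-L\le s\le0}H_t^z(s),\qquad M_t^+(z)=-\min_{0\le s\le L}H_t^z(s),$$

$$\Gamma_t(z)=M_t^-(z)-M_t^+(z),\qquad q_t(z,h)=P'(\Gamma_t(z)>h).$$

The variables $M_t^-(z)$ and $M_t^+(z)$ are nonnegative, and they are independent under $P'$. The first is nondecreasing in $z$ and the second is nonincreasing.

**Lemma 5.1.** *Fix $a>0$ and let $m=\rho^a$. Outside a negligible event, the following hold for all $t\in\mathcal T$, $|z|\le\sqrt L$ and $h\ge0$.*

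(a) *$H_t^z(s)>0$ for $|s|>L$. Also $\Gamma_t(\sqrt L/2)\ge1$ and $\Gamma_t(-\sqrt L/2)\le-1$.*

(b) *If $M_t^-(z)\ge m$, then $\Gamma_t(z+h)\ge\Gamma_t(z)+hm^3$. If $M_t^+(z)\ge m$, then $\Gamma_t(z-h)\le\Gamma_t(z)-hm^3$.*

**Proof.** By (5.1) with $r=L^{3/8}$, we may assume that $|W(t+s)-W(t)|\le L^{3/4}+s^2/2$ for all $s$. This gives the first assertion of (a). For $z=\sqrt L/2$ it gives $M_t^+(z)\le L^{3/4}$ and, on taking $s=-z/3$, also $M_t^-(z)\ge L/24-L^{3/4}$. The case $z=-\sqrt L/2$ is symmetric.

By (5.2), we may assume that $|H_t^z(s)|\le2m^{3/2}L+m^6+\sqrt Lm^3<m$ for $|s|\le m^3$. If $M_t^-(z)\ge m$, the minimum over $[-L,0]$ is therefore attained at some $s<-m^3$. Increasing $z$ by $h$ lowers the value at this $s$ by at least $hm^3$, and does not increase $M_t^+$. The other half of (b) is symmetric. ∎

The next lemma shows that, even at exceptional points of $W_1$, the origin is conditionally unlikely to be nearly a one-sided minimum.

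**Lemma 5.2.** *There is $\beta>0$, and for every $a>0$ there is $c(a)>0$, such that with probability at least $1-C\rho$,*

$$P'(M_t^-(z)<\rho^a)\le\rho^{c(a)}\quad\text{and}\quad q_t(z,0)\ge\rho^\beta\qquad\text{for all }t\in\mathcal T,\ |z|\le1.$$

**Proof.** Let $\ell=\lfloor aL/\log2\rfloor$, so that $2^{-\ell}\ge\rho^a$. For $i=1,2$, let $U_i(t)\in\mathbb R^\ell$ have coordinates

$$2^k\{W_i(t-4^{-k})-W_i(t)\},\qquad k=1,\dots,\ell.$$

Its covariance matrix $(2^{-|k-l|})$ has eigenvalues in $[1/3,3]$. If $M_t^-(z)<\rho^a$, then every coordinate of $U_1(t)+U_2(t)$ exceeds $-3$.

The chi-square bound gives $P(\|U_1(t)\|^2>b\ell)\le(\sqrt2e^{-b/12})^\ell$. Take a $\rho^{3a}$-net of $\mathcal T$ with $O(\rho^{-K-3a})$ points and choose $b$ large. With probability at least $1-\rho$, we then have $\|U_1\|^2\le b\ell$ on the net. By (5.2), moving to the nearest net point changes each coordinate by at most 2. Hence we may assume that $\|U_1(t)\|\le C\sqrt\ell$ on all of $\mathcal T$.

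In distribution, $U_2(t)=3^{-1/2}G+\tilde G$, where $G$ is standard normal in $\mathbb R^\ell$ and $\tilde G$ is an independent centered Gaussian vector with covariance at most $3I$. Except with $P'$-probability $e^{-\ell}$, we have $\|U_1(t)+\tilde G\|\le C_2\sqrt\ell$. In that case at least $\ell/2$ coordinates of $U_1(t)+\tilde G$ are at most $2C_2$. Conditioning on $\tilde G$ gives

$$P'(M_t^-(z)<\rho^a)\le e^{-\ell}+\Phi\big(\sqrt3(3+2C_2)\big)^{\ell/2}\le\rho^{c(a)}.$$

For the second bound, use (5.1) with $r=C_3L^{1/3}$ and $C_3$ large. With probability at least $1-\rho$, for all $t\in\mathcal T$, $|z|\le1$ and $s$,

$$s^2/2-r^2\le W_1(t+s)-W_1(t)+s^2+zs\le3s^2/2+r^2.$$

The event that $W_2(t+s)-W_2(t)\ge-r^2-s^2/2$ for all $s\ge0$ has probability at least $1/2$, and implies $M_t^+(z)\le2r^2$. The independent event $W_2(t-r)-W_2(t)\le-5r^2$ has probability at least $e^{-13r^3}$, and implies $M_t^-(z)\ge5r^2/2$. Thus $q_t(z,0)\ge\rho^{13C_3^3}/2$. ∎

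The following lemma is the main step. It says that a small tilt more than compensates for an error of size $\delta$, even when the probabilities involved are very small.

**Lemma 5.3.** *There is $a_0>0$ such that, for $\eta=\rho^{a_0}$, with probability at least $1-C\rho$,*

$$q_t(z+\eta,\delta)\ge\min\{q_t(z,-\delta)+2\rho^{\beta+1},\ 2/3\}\qquad\text{for all }t\in\mathcal T,\ z\in\{-\eta,0\}.$$

**Proof.** Let $m=\rho^{1/12}$ and $a_0=\min\{c(1/12)/6,\,1/13\}$. Then $m^4=\delta$ and $\eta\ge4m$. Apply Lemmas 5.1 and 5.2 with both $a=1/12$ and $a=a_0$. Let $\mathcal N$ be the union of the exceptional events in Lemma 5.1. We may assume that $P'(\mathcal N)\le\rho^{\beta+1}$. Fix $t$ and $z$, and put $q=q_t(z,-\delta)$ and $z'=z+\eta/2$. Since $q\ge\rho^\beta$, we have $P'(\mathcal N)\le\rho q$.

We first show that

$$q_t(z',-\delta)\ge(1+4\eta^5)q\qquad\text{if }q\le3/4.\tag{5.4}$$

Let $F=\{M_t^-(z)\ge\eta\}$, so that $P'(F)\ge6/7$, and let $\pi=P'(\Gamma_t(z)>-\delta\mid F)$. Conditioning on $F$ makes $M_t^-(z)$ stochastically larger and does not affect $M_t^+(z)$. Hence $q\le\pi\le7/8$.

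Each $M_t^\pm(z)$ is a $\sqrt L$-Lipschitz functional of $W_2$. By (5.3), the pair has the $P'$-law of $(\phi_-(G_-),\phi_+(G_+))$, where $G_\pm$ are independent standard normal variables and $\phi_\pm$ are nondecreasing and $\sqrt L$-Lipschitz. Conditioning on $F$ restricts $G_-$ to an upper half-line, or does not restrict it at all.

The restricted variable has the law of $\chi(G_-)$, where $1-\Phi(\chi(x))=P'(F)(1-\Phi(x))$. Here $\chi(x)\ge x$, and $\chi'(x)$ is the normal hazard rate at $x$ divided by that at $\chi(x)$. Since this hazard rate is increasing, $0\le\chi'\le1$. Given $F$, the variable $\Gamma_t(z)$ is therefore distributed as a $\sqrt{2L}$-Lipschitz function of a standard normal pair.

Apply (5.3) with $h=\eta^4/2$. As $\Phi'/\Phi$ is bounded away from zero on $(-\infty,3]$, we obtain

$$P'\big(F,\ -\delta-\eta^4/2<\Gamma_t(z)\le-\delta\big)\ge c\,\eta^4L^{-1/2}q.$$

By Lemma 5.1(b), $\Gamma_t(z')>-\delta$ on this event outside $\mathcal N$. The event is disjoint from $\{\Gamma_t(z)>-\delta\}$, on which also $\Gamma_t(z')>-\delta$. Thus $q_t(z',-\delta)\ge(1+c\eta^4L^{-1/2}-\rho)q$, which gives (5.4).

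Next let $\tilde F=\{M_t^-(z')\ge m\}$, so that $P'(\tilde F)\ge1-\eta^6$. As before, conditioning on $\tilde F$ cannot decrease the probability of $\{\Gamma_t(z')>-\delta\}$. When both events occur and $\mathcal N$ does not, Lemma 5.1(b) gives

$$\Gamma_t(z+\eta)>-\delta+\eta m^3/2\ge\delta.$$

Consequently

$$q_t(z+\eta,\delta)\ge(1-\eta^6)\,q_t(z',-\delta)-\rho q.$$

If $q>3/4$, the right side exceeds $2/3$. Otherwise (5.4) shows that it is at least $(1+2\eta^5)q\ge q+2\rho^{\beta+1}$. ∎

Call a jointly measurable family of events $(E_t)_{t\in\mathcal T}$ *admissible* if, for all $t\in\mathcal T$,

$$E_t\text{ occurs when }\Gamma_t(0)\ge\delta,\qquad E_t\text{ fails when }\Gamma_t(0)\le-\delta.$$

This is required only on a set $\Omega\setminus\mathcal N$, where $\mathcal N$ is negligible, $\Omega$ does not depend on $W_2$, and $P(\Omega^c)\le C\rho$. By Lemma 5.1(a), the events in (3.1) coincide with $\{\Gamma_t(0)\ge0\}$ outside a negligible event, so they are admissible.

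**Lemma 5.4.** *For each $u\in(0,1/2]$ there are events $\mathcal B^-\subset\mathcal B^+$, determined by the increments of $W_1$ on the intervals $[t-L,t+L]$, $t\in\mathcal T$, with the following properties. First, $P(\mathcal B^+\setminus\mathcal B^-)\le C\rho^c$. Second, for any admissible families $(E_t)$ and $(\tilde E_t)$, the variable*

$$\Lambda=\inf_{t\in\mathcal T}\min\{P'(E_t),\,1-P'(\tilde E_t)\}$$

*satisfies*

$$\mathcal B^-\subset\{\Lambda>u\}\subset\{\Lambda\ge u\}\subset\mathcal B^+$$

*outside an event of probability at most $C\rho$. The constants do not depend on $u$.*

**Proof.** Reversing time changes the sign of $\Gamma_t(0)$ and makes the complements of the $\tilde E_t$ admissible. It is therefore enough to treat $\inf_tP'(E_t)$, and then to intersect the events obtained for the two directions of time. For this one-sided problem let

$$\mathcal B^\pm=\{q_t(\pm\eta,0)\ge u\ \ \forall t\in\mathcal T\}.$$

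With probability at least $1-C\rho$, the conclusion of Lemma 5.3 holds and

$$q_t(0,\delta)-\rho^{\beta+1}\le P'(E_t)\le q_t(0,-\delta)+\rho^{\beta+1}\qquad\text{for all }t\in\mathcal T.$$

On $\mathcal B^-$, Lemma 5.3 with $z=-\eta$ then gives $P'(E_t)\ge u+\rho^{\beta+1}$ for all $t$. If $P'(E_t)\ge u$, Lemma 5.3 with $z=0$ gives $q_t(\eta,0)\ge u$. This proves the inclusions.

For each of the $O(\rho^{-K})$ integers $k$ with $\mathcal T\cap[k,k+1]\ne\emptyset$, let

$$F_k^\pm=\{q_t(\pm\eta,0)<u\text{ for some }t\in\mathcal T\cap[k,k+1]\}.$$

Then $F_k^+\subset F_k^-$, and both events depend only on the increments of $W_1$ in $[k-L,k+1+L]$. Moreover, $F_k^-$ is the event $F_k^+$ evaluated at the path $W_1(s)-2\eta s$. If $\xi$ is the increment of $W_1$ across this interval, the Cameron–Martin formula gives

$$P(F_k^-)=E\big[1_{F_k^+}\,e^{-2\eta\xi-2\eta^2(2L+1)}\big]\le(1+3\eta L^2)P(F_k^+)+Ce^{-cL^3}.$$

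The inequality follows by splitting according to whether $|\xi|\le L^2$.

Put $\Sigma=\sum_kP(F_k^+)$. If $\Sigma\le L^3$, then

$$P(\mathcal B^+\setminus\mathcal B^-)\le\sum_kP(F_k^-\setminus F_k^+)\le3\eta L^5+C\rho.$$

If $\Sigma>L^3$, some residue class of $k$ modulo $\lceil2L+1\rceil$ contributes at least $L^2/3$ to $\Sigma$. The events $F_k^+$ in this class are independent, so $P(\mathcal B^+)\le e^{-L^2/3}$. In both cases the required bound holds. ∎

We now connect the posterior with the Brownian model, taking $\rho=\rho_n$. For $x\in\mathcal U$, let $d(x)=f_0'(x)/(2\tau_n'(x))$. Then $d(x)\asymp n^{-1/3}$ and

$$n\,g(x)\,d(x)^2=\sigma_0^2\,\tau_n'(x).\tag{5.5}$$

By the switch relation [12], $J\mu(y)$ is the smallest minimizer of $k\mapsto\sum_{j\le k}w_j(\theta_j-y)$ over $k=0,\dots,J$. Also,

$$f^*(x)\ge y\iff\mu(y)<x.\tag{5.6}$$

We use the following theorem of Sakhanenko [16]. For $p>2$, independent centered variables $e_1,\dots,e_n$ can be coupled with independent centered normal variables $\tilde e_1,\dots,\tilde e_n$ of the same variances so that

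$$E\max_{k\le n}\Big|\sum_{i\le k}(e_i-\tilde e_i)\Big|^p\le C_p\sum_{i\le n}E|e_i|^p.$$

**Lemma 5.5.** *Let $\mathcal S\subset\mathcal X$ be compact, with $\mathcal T=\tau_n(\mathcal S)$ covered by $\rho^{-K}$ unit intervals. We can construct $D_n,W_1,W_2$ and $\theta$ on one space so that $W_2$ is independent of $(D_n,W_1)$ and the $P'$-law of $\theta$ is (2.1). There is also an event $\Omega$, determined by $(D_n,W_1)$ and with $P(\Omega^c)\le C\rho$, such that the following hold.*

(a) *On $\Omega$, outside a negligible event, for all $x\in\mathcal S$ and $|z|\le\sqrt L$,*

$$\Gamma_{\tau_n(x)}(z)\ge\delta\ \Rightarrow\ \mu(f_0(x)-zd(x))<x,\qquad\Gamma_{\tau_n(x)}(z)\le-\delta\ \Rightarrow\ \mu(f_0(x)-zd(x))>x.$$

(b) *For $r\ge1$,*

$$P\Big(\Omega,\ \sup_{x\in\mathcal S}\big|\tau_n(\mu(f_0(x)))-\tau_n(x)\big|>r\Big)\le C\rho^{-K}e^{-cr^3}.$$

**Proof.** *Construction.* Since $\rho\ge n^{-1/20}$ and $n/J\ge n^{1/3}$, Bernstein's inequality shows that, outside an event of exponentially small probability,

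$$\Big|N_j\Big/\Big(n\int_{I_j}g\Big)-1\Big|\le\rho\qquad\text{for all }j.\tag{5.7}$$

Condition on a design satisfying (5.7), so that $w_j\asymp N_j\asymp n/J$. For other designs, take $W_1$ to be any independent Brownian motion.

Order the observations by bins, and apply Sakhanenko's theorem to the variables $w_j\varepsilon_i/N_j$, where $X_i\in I_j$. Let $\bar\varepsilon_j$ be the mean error in $I_j$. We obtain independent standard normal variables $\xi_{1j}$ such that

$$\max_k\Big|\sum_{j\le k}w_j\big(\bar\varepsilon_j-\sigma_0N_j^{-1/2}\xi_{1j}\big)\Big|\le n^{1/3}\rho,\tag{5.8}$$

except with probability $Cn^{1-p/3}\rho^{-p}\le C\rho^{20/3-4}\le C\rho$.

Let $t_j=\tau_n(j/J)$ and $\Delta_j=t_j-t_{j-1}$, so that $\Delta_j\asymp n^{1/3}/J\le\rho$. By inserting independent bridges and extending independently, construct a two-sided Brownian motion $W_1$ with $W_1(t_j)-W_1(t_{j-1})=\Delta_j^{1/2}\xi_{1j}$. Take $W_2$ independent of everything so far. Define $\xi_{2j}$ from its increments in the same way, and use the $\xi_{2j}$ as the standard normal variables generating (2.1).

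Next we bound $\hat\sigma_n-\sigma_0$. Let $\mathsf P$ be the projection in $\mathbb R^n$ that averages within bins, let $F_0=(f_0(X_i))_i$, and let $\mathcal R$ be the last sum in (2.2). Then

$$\big|\sqrt n\,\hat\sigma_n-\|\varepsilon\|\big|\le\|\mathsf P\varepsilon\|+\|F_0-\mathsf PF_0\|+\mathcal R^{1/2}.$$

Here $E\|\mathsf P\varepsilon\|^2+E\mathcal R\le CJ$, and monotonicity gives $\|F_0-\mathsf PF_0\|^2\le Cn/J$. The von Bahr–Esseen inequality with exponent $3/2$ gives $E\big|\|\varepsilon\|^2/n-\sigma_0^2\big|\le Cn^{-1/3}$. Hence $E|\hat\sigma_n-\sigma_0|\le Cn^{-1/6}\le C\rho^2$.

Let $\Omega$ be the event on which (5.7) and (5.8) hold, $|\hat\sigma_n-\sigma_0|\le\rho$, and $\max_j|\xi_{1j}|\le n^{1/6}$. Then $P(\Omega^c)\le C\rho$. On $\Omega$, (5.8) gives $\max_j|\bar Y_j|\le C$, so the posterior mean of $\theta_j$ is $\bar Y_j+O(J/n)$.

*Decomposition.* For $x\in\mathcal S$, write $t=\tau_n(x)$, $s_k=t_k-t$ and $k_x=\lfloor Jx\rfloor$. Let $a_j=\tau_n'(x)w_j/(n\bar w)$, where $\bar w=g(x)$ if $w_j=N_j$, and $\bar w=1$ for equal weights. Then $a_j\asymp\Delta_j$ for all $j$, and $J\mu(f_0(x)-zd(x))$ minimizes

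$$\Psi^z(k)=\sum_{j=k_x+1}^ka_j\Big\{\frac{\theta_j-f_0(x)}{d(x)}+z\Big\}.$$

For $k<k_x$, such a sum means minus the sum over $k<j\le k_x$. Let $\bar f_j$ be the mean of the $f_0(X_i)$ in $I_j$. On $\Omega$, with all sums over the same range,

$$\Psi^z(k)=\sum a_j\frac{\bar f_j-f_0(x)}{d(x)}+z\sum a_j+\sum_{i=1}^2\sum b_{ij}\xi_{ij}+O\big(\rho(1+|s_k|)\big),\tag{5.9}$$

where

$$b_{1j}=\frac{a_j\sigma_0}{d(x)N_j^{1/2}},\qquad b_{2j}=\frac{a_j\hat\sigma_n}{d(x)(N_j+\lambda_j^{-2})^{1/2}}.$$

The remainder has two sources. The error in (5.8) is multiplied by a factor of order $n^{-1/3}$, and the prior shrinkage contributes $O(\Delta_jJ/n^{2/3})$ for each bin.

*Local approximation.* If $|s_j|\le L+2$, then $I_j$ lies in $\mathcal U$ and within $n^{-1/4}$ of $x$. By (5.5) and (5.7), uniformly for such $j$,

$$a_j=\Delta_j(1+O(\rho)),\qquad b_{ij}=\Delta_j^{1/2}(1+O(\rho)),\qquad\frac{\bar f_j-f_0(x)}{d(x)}=2s_j+O(\rho L).$$

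For $|s_k|\le L$, the first two terms of (5.9) therefore equal $s_k^2+zs_k+O(\rho L^2)$.

To handle the Gaussian sums uniformly in $x$, choose one point $\tau_n(x')\in\mathcal T$ in each covering interval that meets $\mathcal T$. Let $b'_{ij}$ be the coefficients for $x'$, with $\hat\sigma_n$ replaced by $\sigma_0$. These depend only on the design. When $\tau_n(x)$ lies in the same covering interval, the ratio $b_{ij}/b'_{ij}$ is $1+O(\rho)$ and does not depend on $j$.

The variables $(b'_{ij}-\Delta_j^{1/2})\xi_{ij}$ with $|t_j-\tau_n(x')|\le L+2$ have total variance $O(\rho^2L)$. By Lévy's inequality and a union bound over the covering intervals, all their partial sums are $O(\rho L^2)$ outside a negligible event. Hence, for $|s_k|\le L$,

$$\sum b_{ij}\xi_{ij}=(1+O(\rho))\{W_i(t_k)-W_i(t_{k_x})+O(\rho L^2)\}.$$

By (5.1) the Brownian increment here is $O(L^2)$, and by (5.2) replacing $t_{k_x}$ by $t$ costs at most $\rho^{1/2}L$. Thus, uniformly in $x$ and $z$,

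$$\max_{k:|s_k|\le L}|\Psi^z(k)-H_t^z(s_k)|\le C\rho^{1/2}L.$$

The grid $(s_k)$ has mesh $O(\rho)$. Using (5.2) once more, we conclude that

$$\min_{k:-L\le s_k<0}\Psi^z(k)=-M_t^-(z)+o(\delta),\qquad\min_{k:0<s_k\le L}\Psi^z(k)=-M_t^+(z)+o(\delta).\tag{5.10}$$

Both statements remain true if $s_k=0$ is included in the range.

*Localization.* For all $u\in[0,1]$, the difference $f_0(u)-f_0(x)$ has the sign of $u-x$ and absolute value at least $c|u-x|$. The first term of (5.9) is therefore at least $c_1s_k^2-C\rho(1+|s_k|)$ for all $k$, with some $c_1>0$.

Up to a bounded factor not depending on $j$, the coefficient $b_{ij}$ depends only on the design and is of order $\Delta_j^{1/2}$. Each Gaussian sum in (5.9) is thus a bounded multiple of an increment of a Brownian motion sampled at times with spacings of order $\Delta_j$. These Brownian motions and sampling times do not depend on $x$. By (5.1), except with probability $C\rho^{-K}e^{-cr^3}$, the two sums together are at most $c_1(r^2+s_k^2)/4$ in absolute value for all $x$ and $k$. In that case

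$$\Psi^z(k)\ge c_1s_k^2/4-C|z||s_k|\qquad\text{for }|s_k|\ge r.$$

Since $\Psi^z(k_x)=0$, taking $z=0$ proves (b). Taking $r=L$ shows that every minimizer has $|s_k|<L$ when $|z|\le\sqrt L$, and then (a) follows from (5.10). ∎

**Proof of Theorem 3.1.** We may assume that $n$ is large. Apply Lemma 5.5 with $\mathcal S=\mu_0(S)$, and write $x=\mu_0(y)$, $t=\tau_n(x)$ and $u=\gamma/2$. By part (a) of that lemma with $z=0$, the families

$$E_t=\{\mu(y)\le x\},\qquad\tilde E_t=\{\mu(y)<x\}$$

are admissible. Since $\mu(y)$ takes finitely many values, $x\in I_{n,\gamma}(y)$ holds exactly when $P'(E_t)\ge u$ and $1-P'(\tilde E_t)>u$. The simultaneous coverage event therefore lies between $\{\Lambda>u\}$ and $\{\Lambda\ge u\}$. By Lemma 5.4, its symmetric difference with $\mathcal B^+$ has probability $O(\rho^c)$, uniformly in $u$.

Applying Lemma 5.4 to the events in (3.1) gives the same conclusion for $\{u\le Z_B(t)\le1-u\ \forall t\in\mathcal T\}$, with the same $\mathcal B^+$. This proves the first assertion.

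For the second, note that $f^*(x)$ equals one of finitely many weighted averages of the $\theta_j$, so its posterior has no atoms. By (5.6), $\Pi(f^*(x)\ge f_0(x)\mid D_n)=P'(\tilde E_t)$. The argument above applies with both families equal to $(\tilde E_t)$. ∎

**Proof of Corollary 3.2.** For (a), the $m$ points of $\mathcal T$ are separated by distances of order $n^{1/3}\gg L$. Apply Lemma 5.4 to each point separately. The events $\{\gamma/2\le Z_B(t)\le1-\gamma/2\}$ then agree with independent events up to probability $O(\rho_n^c)$, and each has probability $A_0(\gamma)$. Now use Theorem 3.1. Part (b) follows from that theorem and stationarity, since $\rho_n\le Cn^{-c}$ and $T_n=O(n^{1/3})$. ∎

**Proof of Proposition 3.3.** In this proof $\rho$ is again a free parameter.

(a) Let $\Lambda=\inf_{0\le t\le T}\min\{Z_B(t),1-Z_B(t)\}$, so that $A_T(\gamma)=P(\Lambda\ge\gamma/2)$. For $u\in(0,1/2]$, Lemma 5.4 gives $P(\Lambda=u)\le C\rho^c$. Lemmas 5.1(a) and 5.2, together with time reversal, give $P(\Lambda<\rho^\beta/2)\le C\rho$. Letting $\rho\to0$ shows that $\Lambda$ has no atoms, which proves (a).

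(b) By stationarity, $A_T(\gamma)-A_{T+h}(\gamma)$ is the probability that $Z_B$ stays in $[\gamma/2,1-\gamma/2]$ during $[-T,0]$ but not during $[0,h]$. It is therefore nonnegative and nonincreasing in $T$. Its values at $0,h,\dots,\lfloor T/h\rfloor h$ add up to at most one, so its value at $T$ is at most $h/T$.

(c) Let $\mathsf U_r$ be the Ornstein–Uhlenbeck operator with correlation $r$. The reverse hypercontractive inequality of Borell [3] states that $\|\mathsf U_rF\|_a\ge\|F\|_b$ for $F\ge0$, $a<b<1$ and $r^2\le(1-b)/(1-a)$. We have $Z_B=(\mathsf U_{1/\sqrt2}F)(W_1)$, where $F$ is the indicator of a set of Wiener measure $1/2$. For $0<\varsigma<1$, take $a=-\varsigma$ and $b=(1-\varsigma)/2$. This gives $EZ_B^{-\varsigma}<\infty$, and by symmetry the same holds for $1-Z_B$.

Take $\mathcal T=[0,T]$ and $\rho=(2T)^{-1/K}$. By (5.2), the events in (3.1) remain admissible when $t$ is replaced by $\rho\lfloor t/\rho\rfloor$. Lemma 5.4, a union bound and Markov's inequality give

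$$1-A_T(\gamma)\le CT^{1+1/K}\gamma^\varsigma+C\rho^c.$$

For $\gamma=T^{-1-\nu}$, this tends to zero if $K$ is large and $\varsigma$ is close to one.

For the other limit we need a lower bound on the tail of $Z_B$. Define

$$\psi(v)=\begin{cases}25v,&0\le v\le1,\\24\sqrt v+2v-v^2,&1\le v\le4,\\40,&v\ge4.\end{cases}$$

Then $\int\psi'^2=533+144\log4<733$, and $\tilde\psi(v):=\psi(v)+v^2-2v\ge24\sqrt v$ for $v\ge1$. For large $R$, consider the Brownian motions $B_i(v)=R^{-1/2}\{W_i(R-Rv)-W_i(R)\}$. If $H_0^0$ is minimized at a nonpositive point, comparison with its value at $R$ shows that

$$B_1(v)+B_2(v)+R^{3/2}(v^2-2v)\le0\qquad\text{for some }v\ge1.$$

The symmetric set of paths bounded in absolute value by $R^{3/2}\tilde\psi/100$ on $[1,\infty)$ has Wiener measure tending to one. By the Cameron–Martin formula and Jensen's inequality, $B_1-R^{3/2}\psi$ lies in this set with probability at least $\frac12e^{-733R^3/2}$. When it does,

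$$Z_B\le P\Big(\sup_{v\ge1}\{-B_2(v)/\tilde\psi(v)\}\ge0.99R^{3/2}\Big)\le e^{-282R^3}.$$

The last step uses (5.3), since the supremum is finite and $(1/24)$-Lipschitz, and $(24\times0.99)^2/2>282$. As $733/564<1.3$, we get $P(Z_B\le u)\ge u^{1.3}/2$ for all small $u$.

Now take $\rho=1/T$ and $K=2$. At the points $t=0,2L,4L,\dots$ of $[0,T]$, the variables $P'(\Gamma_t(0)\ge0)$ are independent. Outside a negligible event they are within $\rho$ of $Z_B(t)$. Each is at most $T^{-3/4}/4$ with probability at least $cT^{-0.975}$, and there are at least $T/(2L)$ of them. With probability tending to one, $Z_B(t)<T^{-3/4}/2$ at one of these points. ∎

**Proof of Theorem 4.1.** Put $x_l=\mu_0(y_l)$. Enlarge $\mathcal X$ within the interior of $\mathcal U$ so that $[x_1,x_2]$ lies in the interior of $\mathcal X$. Apply Lemma 5.5 with $\mathcal S=\mathcal X$ and $\rho=\rho_n$. Under (H), $L\asymp\log n$, and negligible events have probability $O(n^{-b})$ for every $b$.

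*Uniform contraction.* Take $r=C_4L^{1/3}$ in Lemma 5.5(b), with $C_4$ so large that the bound there is at most $n^{-2}$. By Markov's inequality, with probability at least $1-C\rho$,

$$\Pi\Big(\sup_{x\in\mathcal X}|\mu(f_0(x))-x|>C(\log n/n)^{1/3}\ \Big|\ D_n\Big)<1/n.\tag{5.11}$$

In particular, $|\tau_n(\hat x_l)-\tau_n(x_l)|\le L$ on this event.

*Approximation of the posterior variance.* By the switch relation, $V$ is a multiple of a Chernoff variable, so it has moments of all orders. Also, $P(V\ge0\mid W_1)=Z_B$ lies in $(0,1)$ almost surely, by Proposition 3.3(a). Thus $0<v_0<\infty$.

Let $V_n(x)=(f^*(x)-f_0(x))/d(x)$. Let $\tilde V(t)$ be the left derivative at zero of the greatest convex minorant of $H_t^0$ on $[-L,L]$, truncated to $[-\sqrt L,\sqrt L]$. If $-z$ is the untruncated derivative, then $H_t^z$ attains its minimum over $[-L,L]$ in both $[-L,0]$ and $[0,L]$, so $\Gamma_t(z)=0$. Lemma 5.1(a) then shows that, outside a negligible event,

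$$|\tilde V(t)|\le\sqrt L/2,\qquad\Gamma_t(-\tilde V(t))=0.$$

By the same lemma and the switch relation, $\tilde V(t)$ then also equals the corresponding derivative for the whole line. Hence $E\,\mathrm{Var}'\tilde V(t)=v_0+O(\rho)$.

Write $t=\tau_n(x)$. On $\Omega$, outside a negligible event, (5.6) and Lemma 5.5(a) give, for all $|z|\le\sqrt L$,

$$\Gamma_t(z)\ge\delta\ \Rightarrow\ V_n(x)\ge-z,\qquad\Gamma_t(z)\le-\delta\ \Rightarrow\ V_n(x)<-z.$$

With Lemma 5.1(a), this gives $|V_n(x)|\le\sqrt L/2$.

Let $m=\rho^{1/12}$ and $z=-\tilde V(t)$. If $M_t^+(\sqrt L)\ge m$, then $M_t^-(z)=M_t^+(z)\ge m$. Lemma 5.1(b) gives $\Gamma_t(z+m)\ge\delta$ and $\Gamma_t(z-m)\le-\delta$, and so $|V_n(x)-\tilde V(t)|\le m$. If instead $M_t^+(\sqrt L)<m$, then $W(t+s)-W(t)\ge-2m$ for $0\le s\le m/L$. By the reflection principle, this has probability at most $C\sqrt{mL}$.

On the negligible event we use the Cauchy–Schwarz inequality and the bound $E[1_\Omega V_n(x)^4]\le Cn^2$, which follows from $|f^*|\le\max_j|\theta_j|$. Altogether, uniformly in $x\in\mathcal X$,

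$$E\big[1_\Omega(V_n(x)-\tilde V(t))^2\big]\le m^2+CL\sqrt{mL}+C\rho.$$

If $e^2=E'(V_n(x)-\tilde V(t))^2$, the $P'$-variances of the two variables differ by at most $e(e+2\sqrt L)$. Therefore

$$\sup_{x\in\mathcal X}E\Big[1_\Omega\big|\mathrm{Var}'V_n(x)-\mathrm{Var}'\tilde V(\tau_n(x))\big|\Big]\le Cn^{-c}.\tag{5.12}$$

*Consistency of $\hat T_n$.* The process $\mathrm{Var}'\tilde V(t)$ is stationary and bounded by $L$, and its values at distance greater than $2L$ are independent. Its average over an interval of length $T$ thus has variance at most $4L^3/T$.

Let $\mathcal I\subset\mathcal X$ be a deterministic interval such that $\tau_n(\mathcal I)$ has length $T\asymp n^{1/3}$. By this variance bound, (5.12) and Markov's inequality, with probability at least $1-Cn^{-c}$,

$$\int_{\mathcal I}\mathrm{Var}'V_n(x)\,d\tau_n(x)=v_0T(1+O(n^{-c})).\tag{5.13}$$

The posterior variance of $f^*$ is constant on each bin. By (5.5) and (5.7), on $\Omega$, every bin $I_j\subset\mathcal X$ satisfies

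$$\hat\sigma_n^{-2}\sum_{i:X_i\in I_j}\mathrm{Var}(f^*(X_i)\mid D_n)=(1+O(\rho))\int_{I_j}\mathrm{Var}'V_n(x)\,d\tau_n(x).$$

Shrink and enlarge $[x_1,x_2]$ by $2L$ at each end, in the scale $\tau_n$. On the event (5.11), the smaller interval is covered by bins contained in $(\hat x_1,\hat x_2]$, and the larger one contains every bin that meets $(\hat x_1,\hat x_2]$. Applying (5.13) to these two intervals, and decreasing $c$, gives $|\hat T_n/T_n-1|\le n^{-c}$ with probability at least $1-Cn^{-c}$.

*Coverage and width.* Put $T^\pm=T_n(1\pm n^{-c})$. Since $\gamma_\alpha$ is nonincreasing,

$$\gamma_\alpha(T^+)\le\hat\gamma_n\le\gamma_\alpha(T^-)$$

with probability at least $1-Cn^{-c}$. The intervals are nested in $\gamma$, so it suffices to find the coverage at these two deterministic values. By Corollary 3.2(b) and Proposition 3.3(a) and (b), it equals

$$A_{T_n}(\gamma_\alpha(T^\pm))+O(n^{-c})=A_{T^\pm}(\gamma_\alpha(T^\pm))+O(n^{-c})=1-\alpha+O(n^{-c}).$$

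By Proposition 3.3(c), $\gamma_\alpha(T^+)\ge(T^+)^{-2}\ge2/n$ for large $n$. The bound on the length now follows from (5.11).

For the band for $f_0$, the coverage follows in the same way from the second assertion of Theorem 3.1. If $|\mu(f_0(x'))-x'|<h$ for all $x'\in\mathcal X$ and $h$ is small, then (5.6) gives $f_0(x-h)\le f^*(x)<f_0(x+h)$ on $[x_1,x_2]$. Thus (5.11) bounds the width of this band as well. ∎

## References.

[1] Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29** 1699–1731.

[2] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[3] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[4] Buja, A. and Rolke, W. Calibration for simultaneity: (re)sampling methods for simultaneous inference with applications to function estimation and functional data. Manuscript.

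[5] Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist.* **49** 1011–1028.

[6] Chakraborty, M. and Ghosal, S. Bayesian inference on monotone regression quantile: coverage and rate acceleration. Manuscript, North Carolina State University.

[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

[8] Dimitriadis, T., Dümbgen, L., Henzi, A., Puke, M. and Ziegel, J. (2022). Honest calibration assessment for binary outcome predictions. arXiv:2203.04065.

[9] Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

[10] Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

[11] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

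[12] Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints.* Cambridge University Press.

[13] Groeneboom, P. and Jongbloed, G. (2023). Credible intervals and bootstrap confidence intervals in monotone regression. arXiv:2307.16168.

[14] Han, Q. and Kato, K. (2019). Berry–Esseen bounds for Chernoff-type non-standard asymptotics in isotonic regression. arXiv:1910.09662.

[15] Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101** 303–317.

[16] Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* **5** 27–44. In Russian.

[17] Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *J. R. Stat. Soc. Ser. B* **64** 583–639.

[18] Wang, K. and Ghosal, S. (2022). Coverage of credible intervals in Bayesian multivariate isotonic regression. arXiv:2211.12566.

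[19] Yang, F. and Barber, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13** 646–677.
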